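# A Short Proof of the Dual Representation for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal maximum *a posteriori* (MAP) inference maximizes over some variables of a graphical model after summing out the others. Liu and Ihler showed that its optimal value is the maximum, over the marginal polytope, of an expected energy plus a conditional entropy. We prove their theorem, including its uniqueness statement, from one application of $\log t\le t-1$. The idea is to compare each trial distribution with a single unnormalized table, so that optimality becomes one linear equation. The proof allows zero factors and verifies a maximum entropy condition that the original leaves implicit. We also show that this condition changes the set of optimal points when the marginal MAP solution is not unique.

## 1. Introduction

Variational methods recast inference in a graphical model as optimization over marginal distributions (Wainwright and Jordan, 2008). Maximizing over all variables gives a linear objective, and summing over all variables adds an entropy. The main result of Liu and Ihler (2013, Theorem 2) covers the mixed case, *marginal MAP*. There the added term is the entropy of the sum variables conditioned on the max variables. Their message passing algorithms and upper bounds are derived from this representation.

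The original proof has two stages. The first expands a conditional KL divergence against the posteriors of the sum variables, which bounds the objective by an average of log-partition functions. The second bounds that average by its largest term. The optimal point is then found by requiring both stages to be tight.

**Contributions.** We replace the two stages by one comparison. We divide the whole model by its marginal MAP value, instead of normalizing it separately for each configuration of the max variables. This removes the family of posteriors, the conditional divergence and the intermediate bound, and leaves a single equality condition. The original argument is already brief, so the saving lies in the number of objects and steps more than in length. Our proof uses no duality theorem and no theory of exponential families. As a by-product, we correct the published description of the optimal points in the presence of ties.

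**Related Work.** The theorem first appeared in Liu and Ihler (2011), with the same proof as in the journal version. That proof is the simplest earlier one we know. Extensions cover influence diagrams (Liu and Ihler, 2012), powered sums (see Ping et al., 2015) and planning (Lázaro-Gredilla et al., 2024).

Our ingredients are classical. Applying $\log t\le t-1$ to a table of total mass at most one is the textbook derivation of the source coding bound from Kraft's inequality (Gallager, 1968, Chapter 3). A similar comparison, with an exactly normalized kernel, underlies the variational characterization of $g$-measures (Ledrappier, 1974). Liu and Ihler (2012) multiply the model by a randomized policy. In variational EM, the best such policy is the trial distribution's own marginal (see Wu and Khardon, 2022, Section 3.3). Our table is that product with the marginal inserted from the start, so that no optimization over policies is needed.

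Section 2 fixes notation and Section 3 contains the whole proof. Section 4 treats ties, and Section 5 concludes.

## 2. Background

### 2.1 Graphical Models

Let $x=(x_i)_{i\in V}$ range over a finite product space, and let $\mathcal I$ be a family of subsets of $V$. We consider the model

$$
p(x;\theta)\propto\exp[\theta(x)],\qquad \theta(x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha).
$$

The value $\theta_\alpha(x_\alpha)=-\infty$ is allowed, provided $\theta(x)$ is finite for some $x$. Terms of probability zero are omitted from expectations and entropies.

**Marginal Polytope.** The marginal polytope $\mathbb M$ consists of the vectors $\tau=\{\tau_\alpha\colon\alpha\in\mathcal I\}$ that are the marginals of some joint distribution. Write $\mathcal Q[\tau]$ for the set of joint distributions with marginals $\tau$. They share the expected energy

$$
\mathbb E_q[\theta(x)]=\langle\theta,\tau\rangle:=\sum_\alpha\sum_{x_\alpha}\theta_\alpha(x_\alpha)\tau_\alpha(x_\alpha).
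$$

The entropy $H$ is continuous and strictly concave, so it has exactly one maximizer on the compact convex set $\mathcal Q[\tau]$. Following Liu and Ihler, we denote this *maximum entropy extension* by $\tau(x)$. Every entropy of $\tau$ refers to it.

### 2.2 Marginal MAP Problems

Split $V$ into sum nodes $A$ and max nodes $B$. The marginal MAP value is

$$
\Phi_{AB}=\max_{x_B}Q(x_B),\qquad\text{where } Q(x_B)=\log\sum_{x_A}\exp[\theta(x)].
$$

For a joint distribution $q$, define its conditional entropy and free energy by

$$
H_{A|B}(q)=-\sum_x q(x)\log\frac{q(x)}{q(x_B)},\qquad F(q)=\mathbb E_q[\theta(x)]+H_{A|B}(q).
$$

We take each max node to belong to some $\alpha\in\mathcal I$. This loses no generality. A max node in no factor is uniform and independent of the other nodes under every $\tau(x)$, so deleting it changes neither $\Phi_{AB}$ nor $H_{A|B}(\tau)$. If $Q$ has a unique maximizer, such a node has only one state.

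## 3. A Short Proof of the Dual Representation

We use $\log t\le t-1$ in the form

$$
u\log\frac vu\le v-u\quad\text{for } u,v\ge0,\qquad\text{with equality if and only if } u=v. \tag{1}
$$

The left side is read as $0$ when $u=0$, and as $-\infty$ when $u>0=v$.

**Theorem 1 (Liu and Ihler).** *The marginal MAP value satisfies*

$$
\Phi_{AB}=\max_{\tau\in\mathbb M}\big\{\langle\theta,\tau\rangle+H_{A|B}(\tau)\big\}. \tag{2}
$$

*If $x_B^*$ is the only maximizer of $Q$, then (2) has exactly one maximizer $\tau^*$, and*

$$
\tau^*(x)=\mathbf 1(x_B=x_B^*)\,p(x_A\mid x_B^*;\theta).
$$

**Proof.** Given a joint distribution $q$, form the table

$$
r(x)=q(x_B)\,e^{\theta(x)-\Phi_{AB}},\qquad\text{so that}\qquad \sum_{x_A}r(x)=q(x_B)\,e^{Q(x_B)-\Phi_{AB}}\le q(x_B). \tag{3}
$$

By (1),

$$
F(q)-\Phi_{AB}=\sum_x q(x)\log\frac{r(x)}{q(x)}\le\sum_x\big[r(x)-q(x)\big]\le0, \tag{4}
$$

and $F(q)=\Phi_{AB}$ if and only if $q=r$.

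For any maximizer $x_B^*$ of $Q$, the equation $q=r$ is solved by the clamped distribution

$$
p^*(x)=\mathbf 1(x_B=x_B^*)\,e^{\theta(x)-\Phi_{AB}}=\mathbf 1(x_B=x_B^*)\,p(x_A\mid x_B^*;\theta).
$$

If $x_B^*$ is the only maximizer, there is no other solution: by (3), $q=r$ forces $q(x_B)=0$ for all $x_B\ne x_B^*$, and then $r=p^*$.

The objective in (2) is $F$ evaluated at $\tau(x)$. So it remains to check that $p^*$ is the maximum entropy extension of its own marginals $\tau^*$. These marginals fix $x_i=x_i^*$ for every $i\in B$, and hence $F(q)=\langle\theta,\tau^*\rangle+H(q)$ on $\mathcal Q[\tau^*]$. The first term is a finite constant and $p^*$ maximizes $F$, so $p^*$ maximizes $H$ on $\mathcal Q[\tau^*]$. ∎

| | Liu and Ihler (2013) | Proof above |
|---|---|---|
| Normalizing constants | $e^{Q(x_B)}$, one for each $x_B$ | $e^{\Phi_{AB}}$ only |
| Compared with $q$ | the posteriors $p(x_A\mid x_B;\theta)$ | the table $r$ |
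| Tool | conditional KL divergence | the scalar bound (1) |
| Intermediate bound | $\mathbb E_q[Q(x_B)]$ | not needed |
| Equality conditions | one for each of two stages | $q=r$ |
| Check that $\tau^*(x)=p^*(x)$ | implicit | included |

*Table 1: The ingredients of the two proofs.*

**Remark 1.** Both proofs use $Q\le\Phi_{AB}$. Here it serves only to bound the mass of $r$. It contributes no equality condition of its own, because $q=r$ makes all of (4) tight.

**Remark 2.** Take $B=\emptyset$ and $\mathcal I=\{V\}$. Theorem 1 then says that $\sum_x q(x)\log[p(x)/q(x)]\le0$, with equality only at $q=p$. This is Gibbs' inequality, so every proof of the theorem must prove or cite it. Line (4) is its usual proof, and the choice of $r$ lets that same line handle every $B$.

**Remark 3.** The equation $q=r$ also settles ties among joint distributions. By (3), its solutions are exactly

$$
q_\nu(x)=\nu(x_B)\,e^{\theta(x)-\Phi_{AB}}, \tag{5}
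$$

where $\nu$ is any distribution supported on $\arg\max Q$. These are the mixtures of the optimal clamped distributions.

## 4. The Role of the Maximum Entropy Condition

This section is not needed for Theorem 1. It shows why the last paragraph of the proof cannot be dropped: a maximizer of $F$ need not be the extension $\tau(x)$ of any $\tau\in\mathbb M$.

**Example 2 (A Tied Chain).** Consider the binary pairwise chain $x_1-x_2-x_3$ with $A=\{2\}$ and $B=\{1,3\}$. Let the singleton factors be $1$, and let each edge factor be $2$ if its endpoints agree and $1$ otherwise. Then $e^{Q}=5$ when $x_1=x_3$, and $e^Q=4$ otherwise. Thus $Q$ has two maximizers.

Let $\tau$ be the midpoint of the two corresponding clamped marginal vectors. Each of its edge marginals gives mass $2/5$ to each agreeing pair and $1/10$ to each disagreeing pair. Its maximum entropy extension is the Markov chain $\tau_{12}\tau_{23}/\tau_2$, which attains the bound $H(x)\le H(x_1,x_2)+H(x_3\mid x_2)$.

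This chain gives probability $8/25$ to the event $x_1\ne x_3$. It is therefore not of the form (5), and $\tau$ is not optimal. Explicitly, with natural logarithms,

$$
\langle\theta,\tau\rangle+H_{A|B}(\tau)=\frac{17\log17-16\log2}{25}\approx1.483<1.609\approx\log5=\Phi_{AB}.
$$

Remarks 1 and 4 in Section 3 of Liu and Ihler (2013) state that the maximizers of (2) form the convex hull of the optimal clamped points, and that $H_{A|B}$ is concave in $\tau$. Both statements hold for joint distributions, but Example 2 shows that they can fail on $\mathbb M$. Non-concavity of the marginal MAP entropy term is also noted by Lázaro-Gredilla et al. (2024). For positive factors, the optimal set is as follows.

**Proposition 3.** *Suppose $\theta$ is finite. The maximizers of (2) are exactly the marginal vectors of the distributions $q_\nu$ in (5) for which*

1. *$\nu$ is supported on $\arg\max Q$, and*
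2. *$\nu$ has maximum entropy among all distributions of $x_B$ with the same marginals on the sets $\alpha\cap B$, $\alpha\in\mathcal I$.*

The proof is in Appendix A. When no factor contains two max nodes, as in Example 2, the second condition says that $\nu$ is a product distribution.

## 5. Conclusion and Further Directions

The dual representation of marginal MAP is Gibbs' inequality applied once, to the table $q(x_B)e^{\theta(x)-\Phi_{AB}}$. The optimal value, the optimal point and its uniqueness all follow from this comparison. A remaining question is how Proposition 3 should be stated for models with zero factors, where hard constraints can couple max nodes that share no factor.

## Appendix A. Proof of Proposition 3

**Proof.** By Theorem 1 and Remark 3, $\tau$ maximizes (2) if and only if $\tau(x)=q_\nu(x)$ for some $\nu$ satisfying condition 1. Fix such a $\nu$, and let $\tau$ be the marginal vector of $q_\nu$. It suffices to show that $q_\nu$ maximizes $H$ on $\mathcal Q[\tau]$ if and only if condition 2 holds.

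(i) Assume condition 2. Let $q\in\mathcal Q[\tau]$, and let $q_B$ be its marginal on $x_B$. By (4) we have $F(q)\le F(q_\nu)$. The expected energies agree, so

$$
H(q)-H(q_B)\le H(q_\nu)-H(\nu).
$$

Since $q_B$ and $\nu$ have the same marginal on every $\alpha\cap B$, condition 2 gives $H(q_B)\le H(\nu)$. Adding the two inequalities gives $H(q)\le H(q_\nu)$.

(ii) Assume that $q_\nu$ maximizes $H$ on $\mathcal Q[\tau]$, and let $\nu'$ have the same marginal as $\nu$ on every $\alpha\cap B$. Fix any configuration $x_A^0$ and put

$$
d(x)=\big[\nu'(x_B)-\nu(x_B)\big]\,\mathbf 1(x_A=x_A^0).
$$

The table $d$ has total mass zero and zero marginal on every $\alpha\in\mathcal I$. In particular, $\sum_x d(x)\theta(x)=0$.

If $d(x)<0$, then $\nu(x_B)>0$, and so $q_\nu(x)>0$ because $\theta$ is finite. Hence $q_\nu+td\in\mathcal Q[\tau]$ for small $t>0$, and the right derivative of $H(q_\nu+td)$ at $t=0$ is at most zero.

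This derivative would be $+\infty$ if $d(x)>0=q_\nu(x)$ for some $x$. So $\nu'$ vanishes wherever $\nu$ does. Summing only over $x_B$ in the support of $\nu$, the derivative is

$$
-\sum_x d(x)\log q_\nu(x)=-\sum_{x_B}\big[\nu'(x_B)-\nu(x_B)\big]\log\nu(x_B)\le0.
$$

Summing (1) with $u=\nu'(x_B)$ and $v=\nu(x_B)$, and then using the last display, gives

$$
H(\nu')\le-\sum_{x_B}\nu'(x_B)\log\nu(x_B)\le H(\nu).
$$

This is condition 2. ∎
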